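\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Robust Topological Expressivity of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beshkov recently proposed to measure the expressivity of a ReLU network by the topology of its image, gave constructions with hand-picked weights, and asked what training can reach. We call a space \emph{robust} for a fully connected architecture if it is homeomorphic to the image of the input cube for an open set of weights. For the squared loss and all but finitely many step sizes, gradient descent from an initialization with a density almost surely visits only robust spaces. We prove that some connected polyhedra are robust for no architecture. One of them is $(S^1\vee S^1\vee S^1)\times S^1$, which hand-picked weights express with architecture $(2,16,8)$. We also prove a strict depth hierarchy that holds at any width. A graph with $r$ vertices of degree at least five needs $r$ layers to be robust, and $r+4$ layers suffice if it is connected and has no vertex of degree four. On the positive side, every closed connected smooth $d$-manifold is robust with $2d+2$ layers. Up to homotopy, two layers suffice for every finite connected complex. Gradient descent on the second layer of a wide random network, fitting a suitable preactivation target, reaches that homotopy type with high probability.
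\end{abstract}

\section{Introduction}

An expressivity theorem usually says that some choice of weights produces a desired behavior. In practice weights are drawn at random and then moved by an optimizer, so they are unlikely to satisfy the exact equations on which a construction may depend. For approximation this is harmless, since the output varies continuously with the weights. For topology it matters, since an arbitrarily small change can separate two sheets that were glued together.

Most work on topological expressivity concerns decision regions. Their Betti numbers were bounded in \cite{bianchini,ergen}, and the lower bounds of \cite{ergen} hold on open sets of weights. Grigsby and Lindsey \cite{grigsby} developed transversality for generic networks and used it to restrict the decision regions of narrow ones. A second line of work follows the topology of the data through the layers \cite{naitzat,ren}. In particular, \cite{quotient} describes how it changes through loss of rank and overlaps between linear regions.

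Beshkov \cite{beshkov} turned the topology of the image $\Phi(X)$ into a measure of expressivity. He gave explicit two-layer networks whose images are wedge sums of spheres, products of spheres, and products of wedge sums. He also pointed out that these existence results do not say what gradient descent can reach, and left that question open. A gap of this kind is known for the number of linear regions \cite{hanin}.

If the weights can be chosen exactly, only size is at stake. Every compact connected polyhedron is a piecewise-linear (PWL) image of a cube, and two hidden layers represent every PWL map \cite{brunck}. Compact connected manifolds can also be approximated by images of networks in the Hausdorff distance \cite{khrulkov}, although this does not control the topology of the image. We show that for generic weights there are obstructions that no amount of width removes.

\subsection{Our contributions}

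We study which spaces occur as the image of a cube under a fully connected network for an open set of weights.

\begin{itemize}
\item \textbf{Generic networks are not topologically universal.} We find topological invariants that almost no network can increase (Theorem~\ref{thm:main}). As a result, some of the spaces constructed in \cite{beshkov} occur with probability zero in every architecture.
\item \textbf{Every layer adds new spaces.} Each vertex of degree at least five in a graph costs one layer, whatever the widths and the input dimension. For every $r\ge2$ some graph needs exactly $r$ layers (Theorem~\ref{thm:graphs}). With exact weights, two layers express every connected graph.
\item \textbf{Smooth manifolds are unobstructed.} Every closed connected smooth $d$-manifold occurs with at most $2d+2$ layers (Theorem~\ref{thm:manifolds}).
\item \textbf{Homotopy types can be learned.} Every finite connected complex occurs up to homotopy with two layers. Training the second layer on a suitable target finds it with high probability (Theorem~\ref{thm:homotopy}). This covers every sequence of Betti numbers considered in \cite{beshkov}.
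\end{itemize}

\section{Results}

Let $\sigma$ be the coordinatewise ReLU. A network of architecture $(n_0,\dots,n_L)$ is a map $\Phi_\theta=f_L\circ\dots\circ f_1$, where each layer $f_l:\R^{n_{l-1}}\to\R^{n_l}$ is an affine map followed by $\sigma$. The weights $\theta$, which include the biases, are free parameters. As in \cite{beshkov}, the output layer has a ReLU. On a compact input, an affine output is recovered by adding a large bias. Unless stated otherwise the input is the cube $X=[0,1]^{n_0}$.

Polyhedra are compact and graphs are finite. We write $\cong$ for homeomorphism and $\simeq$ for homotopy equivalence. A set of negative dimension is empty. For a map $u$ on a cube we put $\|u\|=\sup|u|+\operatorname{Lip}(u)$.

We first relate open sets of weights to training, then give the obstruction, and then turn to constructions. The longer proofs are in Appendix~\ref{app}.

\subsection{Robust spaces and training}

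\begin{definition}
A space $K$ is \emph{robust} for an architecture if $\Theta(K)=\{\theta:\Phi_\theta(X)\cong K\}$ has nonempty interior. The \emph{robust depth} $D(K)$ is the least $L$ such that $K$ is robust for some architecture with $L$ layers. If there is none, $D(K)=\infty$.
\end{definition}

Part (b) below uses the fact that a gradient step preserves absolute continuity, which is known in greater generality \cite{craciun}.

\begin{proposition}\label{prop:generic}
Fix an architecture.
\begin{enumerate}
\item[(a)] Each $\Theta(K)$ is semialgebraic, and $K$ is robust if and only if $\Theta(K)$ has positive measure. For almost every $\theta$ the image $\Phi_\theta(X)$ is robust.
\item[(b)] Fix a finite data set and the squared loss. For all but finitely many step sizes, if the initial weights have a density, then almost surely every iterate of gradient descent has a robust image. The same holds with minibatches chosen independently of the weights.
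\end{enumerate}
\end{proposition}

\begin{proof}
(a) The set $\{(\theta,y):y\in\Phi_\theta(X)\}$ is semialgebraic. By Hardt's triviality theorem \cite{hardt}, weight space splits into finitely many semialgebraic sets on each of which the homeomorphism type of the image is constant. A semialgebraic set is null unless it has an interior point.

(b) Off a null set, weight space is a finite union of open sets on which the loss $\mathcal L$ is a polynomial. Pick a point in each, and exclude the step sizes $\eta$ for which $1/\eta$ is an eigenvalue of $\nabla^2\mathcal L$ at one of these points. Then $\det(I-\eta\nabla^2\mathcal L)$ is a nonzero polynomial on each open set. A gradient step is therefore a local diffeomorphism almost everywhere, and pulls null sets back to null sets. So every iterate has a density, and (a) applies. There are only finitely many minibatches, so the same argument covers them.
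\end{proof}

By (a) and Fubini's theorem we may argue one layer at a time. To prove robustness, it is enough to choose each layer from a nonempty open set that depends on the earlier layers. To disprove it, we may assume that each layer avoids a null set that depends on the earlier layers.

\subsection{Spaces that are never robust}

The obstruction is located where many sheets meet, like the pages of a book.

\begin{definition}
Let $K$ be a triangulated polyhedron and $k\ge1$. The \emph{binding} $B_k(K)$ is the union of the closed $(k-1)$-simplices that are faces of at least five maximal $k$-simplices. We put
\[
\gamma_k(K)=\dim H_{k-1}(B_k(K);\mathbb Z_2),
\]
with unreduced homology. For a graph, $\gamma_1$ counts the vertices of degree at least five.
\end{definition}

These numbers are topological invariants. The union of the maximal $k$-simplices is the closure of the set of points with a neighborhood homeomorphic to $\R^k$. Inside this union, $B_k(K)$ is the closure of the set of points modeled on the center of $T\times\R^{k-1}$, where $T$ is a star with at least five arms. Indeed, local homology detects the number of arms, and no open piece of the central $\R^{k-1}$ fits in the $(k-2)$-skeleton.

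\begin{theorem}\label{thm:main}
Fix an architecture with $L$ layers and any polyhedron $X\subset\R^{n_0}$. For almost every $\theta$,
\[
\gamma_1(\Phi_\theta(X))\le\gamma_1(X)+L
\qquad\text{and}\qquad
\gamma_k(\Phi_\theta(X))\le\gamma_k(X)\quad\text{for all }k\ge2.
\]
\end{theorem}

\begin{proof}[Proof sketch]
A generic layer can bind five $k$-dimensional sheets only where at most $k-1$ of its neurons are active. That part of the orthant is a cone of dimension at most $k-1$. For $k=1$ it is a single point, and for $k\ge2$ it carries no $(k-1)$-cycle. Older bindings survive only where at least $k+1$ neurons are active. The gap between $k-1$ and $k+1$ prevents old and new bindings from joining into a cycle. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:never}
Every polyhedron satisfies $D(K)\ge\gamma_1(K)$. If $\gamma_k(K)>0$ for some $k\ge2$, then $D(K)=\infty$. In particular, the following spaces are robust for no architecture:
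\begin{enumerate}
\item[(a)] $G\times M$, where $G$ is a graph with a vertex of degree at least five and $M$ is a closed triangulated manifold of positive dimension;
\item[(b)] every product of two or more wedge sums of positive-dimensional spheres in which some factor has at least three circles as summands.
\end{enumerate}
\end{corollary}

\begin{proof}
A cube has empty bindings, which gives the first two claims. In (a), let $v$ be the vertex and $k=\dim M+1$. Then $B_k$ contains the $(k-1)$-cycle $\{v\}\times M$, which cannot bound in a complex of dimension $k-1$. In (b), let $v$ be the base point of the factor with three circles, and let $M$ be a product of one sphere from each other factor. The same cycle lies in the binding.
\end{proof}

For example, $(S^1\vee S^1\vee S^1)\times S^1$ is the image of a network of architecture $(2,16,8)$ from \cite{beshkov}. In the setting of Proposition~\ref{prop:generic}(b), it almost surely appears at no step of training, in no layer, however large the network is.

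\subsection{A depth hierarchy for graphs}

All our constructions use the following lemma, proved in Appendix~\ref{app:approx}. Part (a) is a form of the classical approximation of a function together with its derivative \cite{hornik}. Part (b) says that a further ReLU keeps zeros exact, which is what allows gluing on an open set of weights.

\begin{lemma}\label{lem:approx}
Let $g:\R^n\to\R^m$ be smooth, let $Q\subset\R^n$ be a cube, and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For some width there is a nonempty open set of weights for which one layer followed by an affine map gives a function $g'$ with $\|g'-g\|<\varepsilon$ on $Q$.
\item[(b)] If $g\ge0$, there is a nonempty open set of two-layer networks $g'$ such that, on $Q$, we have $\|g'-g\|<\varepsilon$ and $g'_i(x)=0$ whenever $g_i(x)=0$.
\end{enumerate}
\end{lemma}

Let $r_j(G)$ be the number of vertices of degree at least $j$ in a graph $G$.

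\begin{theorem}\label{thm:graphs}
Every connected graph satisfies
\[
r_5(G)\le D(G)\le r_4(G)+4.
\]
For $r\ge2$, let $G_r$ consist of a hub joined to each of $r-1$ other vertices by five parallel edges. Then $D(G_r)=r$.
\end{theorem}

\begin{proof}[Proof sketch]
The lower bounds are Corollary~\ref{cor:never}. For the upper bound, three layers produce $G$ with every branching vertex replaced by a cycle. Each cycle of length at least four is then collapsed by a layer of its own, whose neurons are all inactive on it. One last layer flattens all the triangles at once. The full proof is in Appendix~\ref{app:graphs}.
\end{proof}

\begin{remark}
The lower bound is false with $r_4$ in place of $r_5$. By Lemma~\ref{lem:approx}(a), two layers robustly draw a plane curve with any number of transverse crossings.
\end{remark}

\subsection{Expressing closed manifolds}

A generic approximation of a map onto a manifold has several nearby sheets. We merge them one chart at a time, by passing that chart through a layer in which only $d$ neurons are active.

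\begin{theorem}\label{thm:manifolds}
Let $M$ be a closed connected smooth manifold of dimension $d\ge1$, covered by $q$ open sets that each embed smoothly in $\R^d$. Then $M$ is robust with $2q$ layers, for every input dimension $n_0\ge d$. In particular $D(M)\le2d+2$, and $D(M)\le4$ for a product of spheres.
\end{theorem}

\begin{proof}
\textbf{Step 1: the network.} Shrink the cover to open sets $V_1,\dots,V_q$ that still cover $M$. Choose smooth maps $\phi_i:M\to(0,\infty)^d$ that embed a neighborhood of $\bar V_i$, and smooth functions $\psi_i\ge0$ that vanish exactly on $\bar V_i$. With $\iota$ an embedding of $M$ in a positive orthant, put
\[
e_i=(\phi_i,\ \psi_i,\ \psi_i\iota).
\]
This is a nonnegative smooth embedding, equal to $(\phi_i,0)$ on $V_i$. A tubular neighborhood of $e_i(M)$ gives a smooth map $\rho_i$ to $M$ with $\rho_ie_i=\mathrm{id}$.

Map finitely many disjoint balls inside $X$ by submersions onto coordinate discs whose interiors cover $M$. Since $M$ is connected, this extends to a smooth map $p:\R^{n_0}\to M$. By Brouwer degree, every continuous map $X\to M$ uniformly close to $p$ is onto.

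Let $g_1=e_1p$. For $i>1$, let $g_i$ be a nonnegative smooth map equal to $e_i\rho_{i-1}$ near $e_{i-1}(M)$. Replace each $g_i$ by a two-layer network $g_i'$ from Lemma~\ref{lem:approx}(b), and put $\Phi=g_q'\circ\dots\circ g_1'$. As the $g_i$ are smooth, compositions of the $g_i'$ converge in $\|\cdot\|$ to the corresponding compositions of the $g_i$ when $\varepsilon\to0$.

\textbf{Step 2: the image.} We show that $\rho_q:\Phi(X)\to M$ is a bijection for small $\varepsilon$, and hence a homeomorphism. It is onto because $\rho_q\Phi$ is close to $p$.

Fix finitely many closed balls in the sets $\phi_i(V_i)$ such that the concentric balls of half the radius, read in $M$, cover $M$. Suppose $\rho_q\Phi(x)=\rho_q\Phi(x')$. Then $p(x)$ and $p(x')$ are close, so both lie well inside one of these balls, say $U\subset\phi_i(V_i)$. Since $g_i'$ keeps zeros, the values of $g_i'\circ\dots\circ g_1'$ at $x$ and $x'$ are exactly of the form $(u,0)$ and $(u',0)$, with $u,u'\in U$. On $U$ the map
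\[
u\mapsto\phi_i\,\rho_q\,g_q'\cdots g_{i+1}'(u,0)
\]
is close to the identity in $\|\cdot\|$, so it is injective. Thus $u=u'$ and $\Phi(x)=\Phi(x')$.

\textbf{Step 3: counting charts.} In a smooth triangulation, the open simplices of one dimension have disjoint neighborhoods that embed in $\R^d$. So $q=d+1$ is always possible. A product of spheres $M'$ embeds as a two-sided hypersurface in Euclidean space. Hence $S^j\times M'$ is covered by two copies of $\R^j\times M'$, each of which embeds in $\R^d$.
\end{proof}

\subsection{Learning every homotopy type with two layers}

We use the following random feature procedure \cite{rahimi} for a target $g:X\to\R^m$. Draw the weights and bias of each of $n$ hidden neurons independently and uniformly from $[-1,1]^{n_0+1}$, and keep them fixed. Start the second-layer matrix $W$ at zero, with no bias, and run gradient descent with step $\eta/n$ on
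\[
\tfrac12\int_X|Wf_1(x)-g(x)|^2\,dx.
\]
Here $\eta>0$ is a small constant that depends only on $X$. The resulting network is $\Phi=\sigma(Wf_1)$.

\begin{theorem}\label{thm:homotopy}
Let $K$ be a finite connected simplicial complex of dimension $d\ge1$ with $m$ vertices, and let $X$ be the $(d+1)$-cube. There are a smooth $g:X\to\R^m$ and an $\varepsilon>0$ such that
\begin{equation}\label{eq:stable}
\|g'-g\|<\varepsilon\quad\Longrightarrow\quad\sigma(g'(X))\simeq K.
\end{equation}
Consequently $\Phi(X)\simeq K$ on a nonempty open set of weights of some architecture $(d+1,n,m)$. Moreover, for every sufficiently large $T$, the network obtained after $T$ steps of the procedure above satisfies $\Phi(X)\simeq K$ with probability tending to one as $n\to\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the target.} Realize $K$ in the standard simplex of $\R^m$, and write $\Delta_F$ for the simplex with vertex set $F$. Consider the open set
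\[
\Omega=\bigl\{y:\ \{v:y_v\ge0\}\text{ is a face of }K,\quad 0.9<|\sigma(y)|_1<1.1\bigr\}.
\]
For each maximal face $F$, it contains the copy of $\Delta_F$ whose coordinates outside $F$ are $-1$. For $v\in F$, a segment in $\Omega$ joins this copy to the point with $y_v=1$ and all other coordinates $-1$. As $K$ is connected, all the copies lie in one component of $\Omega$.

We can therefore choose a smooth map $p:[0,1]^d\to\Omega$, disjoint open sets $U_F\subset(0,1)^d$, and compact sets $C_F\subset U_F$ with these properties:
\begin{itemize}
\item on $U_F$, the coordinates of $p$ outside $F$ equal $-1$;
\item on $U_F$, the remaining part $p_F$ is an affine submersion into the hyperplane $\sum_{v\in F}y_v=1$;
\item $p_F(C_F)=\Delta_F$.
\end{itemize}
Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on each $C_F$ and compactly supported in $\bigcup U_F$. Using coordinates $(x,t)\in[0,1]^d\times[-1,1]$ on $X$, put
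\[
g(x,t)=\bigl(1+\tfrac12\chi(x)t\bigr)\,p(x).
\]

\textbf{Step 2: lifting rays.} Let $\|g'-g\|<\varepsilon$ and $Y=\sigma(g'(X))$. For small $\varepsilon$, compactness shows that $Y$ lies in $\{sy:s>0,\ y\in K\}$. On $U_F\times[-1,1]$ the coordinates of $g'$ outside $F$ are negative, and
\[
\nu=g'_F\Big/\sum_{v\in F}g'_v
\]
differs from $p_F(x)$ by $O(\varepsilon)$ in value and in local Lipschitz constant.

Fix $x_0\in U_F\cap\operatorname{supp}\chi$ and a point $w$ of the hyperplane within $O(\varepsilon)$ of $p_F(x_0)$. Restrict $x$ to a small ball of fixed radius around $x_0$, inside an affine slice on which $p_F$ is an isomorphism. By the contraction principle, the equation $\nu(x,t)=w$ has a unique solution $x(t)$ there for every $t\in[-1,1]$. It is continuous in $t$ and within $O(\varepsilon)$ of $x_0$. Along this curve the output is
\begin{equation}\label{eq:ray}
\bigl(1+\tfrac12\chi(x_0)t+O(\varepsilon)\bigr)\,\sigma(w),
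\end{equation}
which stays on a single ray.

\textbf{Step 3: the retraction.} Take $x_0\in C_F$ and $w=p_F(x_0)$ in \eqref{eq:ray}. This shows that $Y$ contains the band $\{sy:0.8\le s\le1.2,\ y\in K\}$. Now let $(x_0,t_0)$ be any input. If $x_0\notin\operatorname{supp}\chi$, its output lies in the band. Otherwise take $w=\nu(x_0,t_0)$. Uniqueness gives $x(t_0)=x_0$, and at $t=0$ the point \eqref{eq:ray} lies in the band. So every point of $Y$ is joined to $K$ by a radial segment in $Y$. Radial scaling is then a deformation retraction of $Y$ onto $K$, which proves \eqref{eq:stable}.

The two consequences follow from Lemma~\ref{lem:approx}(a) and Lemma~\ref{lem:train}.
\end{proof}

\section{Discussion}

\subsection{A hierarchy by depth}

The hierarchy proposed in \cite{beshkov} orders spaces by the number of neurons that express them. Robust depth gives a different ordering, with infinitely many finite levels and a nonempty level at infinity. Our lower bounds come from singularities, and Betti numbers do not predict them. For instance, trees have unbounded robust depth, while every closed connected surface has robust depth at most six.

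\subsection{Scope of the guarantees for learning}

The negative results concern the exact image at finite training times, in real arithmetic. A limit of training may be nongeneric, and pruning or weight sharing can confine the weights to a null set. The positive result in Theorem~\ref{thm:homotopy} uses a designed target and a loss on the preactivations. The target asks inactive neurons to be negative by a margin, which is what makes the gluing exact after finitely many steps. We have not bounded the widths in Theorems~\ref{thm:graphs}, \ref{thm:manifolds} and~\ref{thm:homotopy}.

\subsection{Other singularities}

We do not have a complete description of the robust polyhedra. Bindings record singularities of codimension one, and higher codimension may give further obstructions. We also leave open the exact cost of vertices of degree four, and whether some fixed depth suffices for closed manifolds of all dimensions.

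\appendix
\section{Proofs}\label{app}

\subsection{The obstruction}\label{app:main}

We use two standard facts. First, if $A\subset A'$ are polyhedra of dimension at most $k-1$, then $H_{k-1}(A)\to H_{k-1}(A')$ is injective. All homology here has $\mathbb Z_2$ coefficients.

Second, let $\mathcal T$ be a semialgebraic family of affinely independent $j$-tuples in $\R^n$. For almost every affine $a:\R^n\to\R^s$,
\begin{equation}\label{eq:count}
\dim\{\text{tuples in }\mathcal T\text{ on which }a\text{ is constant}\}\le\dim\mathcal T-(j-1)s.
\end{equation}
This holds because each tuple imposes $(j-1)s$ independent linear conditions on $a$.

\begin{lemma}[General position lemma]\label{lem:gp}
Let $\mathcal C$ be a finite complex of convex polytopes of dimension at most $k$ in $\R^n$, and let $s\ge k$. For almost every affine $a:\R^n\to\R^s$, the map $a$ is injective on each cell. Moreover, for $p$ outside a set of dimension at most $k-2$, a nonempty fiber $a^{-1}(p)\cap|\mathcal C|$ has the following form.
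\begin{enumerate}
\item[(a)] If $s=k$, it consists of points in open $k$-cells and at most one point in an open $(k-1)$-cell.
\item[(b)] If $s>k$, it is either one point in an open $(k-1)$-cell, or at most two points in open $k$-cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost every $a$ is injective on the affine hull of any two cells whenever that hull has dimension at most $s$. In particular it is injective on each cell. We discard the image of the $(k-2)$-skeleton.

By \eqref{eq:count}, the pairs of distinct points from cells of dimensions $c$ and $c'$ with equal image form a set of dimension at most $c+c'-s$. This is at most $k-2$ if $c=c'=k-1$. It is also at most $k-2$ if $s>k$ and $c'=k-1$. We discard the images of these pairs.

It remains to exclude three distinct points $y,y',y''$ in open $k$-cells with equal image when $s>k$. The affinely independent triples form a set of dimension at most $3k-2s\le k-2$.

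For collinear triples, let $P,P',P''$ be the affine hulls of the three cells. Any two of them span at least $k+2$ dimensions, since $a$ is not injective on their span. If $y\notin P''$, then $y'$ lies in the $(k+1)$-dimensional hull of $y$ and $P''$. This hull does not contain $P'$, so $y'$ varies in at most $k-1$ dimensions. If $y\in P''$, then $y$ itself varies in at most $k-1$ dimensions. So the possible pairs $(y,y')$ lie in a family of dimension at most $2k-1$ that does not depend on $a$. By \eqref{eq:count}, those with $a(y)=a(y')$ form a set of dimension at most $2k-1-s\le k-2$.
\end{proof}

For $R>0$, let $O^j$ be the set of points of $[0,R]^m$ with at most $j$ nonzero coordinates. It is a contractible polyhedron of dimension at most $j$.

\begin{lemma}[One layer lemma]\label{lem:layer}
Let $\Gamma\subset\R^n$ be a polyhedron of dimension at most $k$. For almost every layer $f=\sigma\circ a:\R^n\to\R^m$, and every $R$ with $f(\Gamma)\subset[0,R]^m$, the polyhedron $\Gamma'=O^k\cup f(\Gamma)$ satisfies
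\[
\gamma_k(\Gamma')\le\gamma_k(\Gamma)+\dim H_{k-1}(O^{k-1}).
\]
The last term is $1$ for $k=1$ and $0$ for $k\ge2$.
\end{lemma}

\begin{proof}
Fix a triangulation $\mathcal C$ of $\Gamma$. For a set $S$ of neurons, let $\mathcal C_S$ be its subdivision by the hyperplanes $a_i=0$ with $i\notin S$. This subdivision does not depend on $a_S=(a_i)_{i\in S}$. By Fubini's theorem, almost every $a$ has the following properties.
\begin{enumerate}
\item[(G1)] The common zero set of any $j$ of the $a_i$ meets each $c$-simplex of $\mathcal C$ in dimension at most $c-j$.
\item[(G2)] For each $S$ with $|S|\ge k$, the map $a_S$ satisfies Lemma~\ref{lem:gp} on $\mathcal C_S$, and satisfies \eqref{eq:count} for pairs of distinct points from any two cells of $\mathcal C_S$.
\end{enumerate}
Define the polyhedron
\[
E=\{y\in B_k(\Gamma):\ a_i(y)\ge0\text{ for at least }k+1\text{ indices }i\}.
\]

\textbf{Step 1:} $B_k(\Gamma')\subset O^{k-1}\cup f(E)$.

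Subdivide $\mathcal C$ by all the hyperplanes $a_i=0$. Triangulate $\Gamma'$ compatibly with the images of the resulting cells and with the faces of the orthant. Let $\tau$ be a $(k-1)$-simplex of $B_k(\Gamma')$ that is not in $O^{k-1}$, and call the $k$-simplices containing it its pages. The interior points of $\tau$ have a common support $S$, with $|S|\ge k$. Take such a point $p$ outside the exceptional set of Lemma~\ref{lem:gp} for $a_S$.

The preimages of $p$ in $\Gamma$ lie in one fiber of $a_S$. By compactness, their small neighborhoods cover $f(\Gamma)$ near $p$. By (G1), each preimage $y$ is of one of three kinds.
\begin{enumerate}
\item[(i)] It lies in an open $k$-cell of $\mathcal C_S$. A neighborhood of $y$ maps to a flat disc in $\R^S$, which gives at most two pages.
\item[(ii)] It lies in an open $(k-1)$-cell of $\mathcal C_S$ inside an open $k$-simplex of $\mathcal C$. Exactly one $a_i$ vanishes at $y$. A neighborhood maps to two flat half-discs, one of them in $\R^S$, and each gives at most one page.
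\item[(iii)] It lies in an open $(k-1)$-cell of $\mathcal C_S$ inside a $(k-1)$-simplex of $\mathcal C$. No $a_i$ vanishes at $y$. A neighborhood maps into $\R^S$, and gives at most one page for each $k$-simplex of $\mathcal C$ containing $y$.
\end{enumerate}

Suppose $|S|=k$. At most two pages lie in $\R^S$, and near $p$ the set $O^k$ lies in $\R^S$. Any other page comes from a preimage of kind (ii), and there is at most one such preimage. This gives at most three pages, a contradiction.

Hence $|S|>k$, and $p\notin O^k$. By Lemma~\ref{lem:gp}(b), either there are at most two preimages, both of kind (i), or there is a single one of kind (ii) or (iii). Five pages can only come from kind (iii) with $y\in B_k(\Gamma)$. Then $y\in E$. The points $p$ are dense in $\tau$, so $\tau\subset f(E)$.

\textbf{Step 2:} the map $O^{k-1}\sqcup E\to O^{k-1}\cup f(E)$ fails to be one-to-one only on a set of dimension at most $k-3$.

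If $y\in E$ and $f(y)\in O^{k-1}$, then at least two of the $a_i$ vanish at $y$. By (G1), such points form a set of dimension at most $k-3$, and so do their images.

Now let $y\ne y'$ in $E$ have the same image, with support $S$ of size at least $k$. If $|S|>k$, then by (G2) these pairs form a set of dimension at most $2(k-1)-(k+1)=k-3$. If $|S|=k$, then each of $y,y'$ is a zero of some $a_i$ with $i\notin S$. Both therefore lie in cells of $\mathcal C_S$ of dimension at most $k-2$, and the pairs form a set of dimension at most $k-4$.

\textbf{Step 3:} counting cycles.

Triangulate so that the map in Step 2 is simplicial. It is then a bijection on simplices of dimensions $k-1$ and $k-2$, and there are no simplices of higher dimension. Hence
\[
H_{k-1}\bigl(O^{k-1}\cup f(E)\bigr)\cong H_{k-1}(O^{k-1})\oplus H_{k-1}(E).
\]
By Step 1, $H_{k-1}(B_k(\Gamma'))$ injects into the left side. Since $H_{k-1}(E)$ injects into $H_{k-1}(B_k(\Gamma))$, the lemma follows.
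\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and triangulate $X$. Let $\Gamma_0$ be the union of the maximal simplices of dimension at most $k$, so that $\gamma_k(\Gamma_0)=\gamma_k(X)$. Put
\[
\Gamma_l=O^k\cup f_l(\Gamma_{l-1})\subset\R^{n_l},
\]
with $R$ so large that $[0,R]^{n_l}$ contains both $f_l(\Gamma_{l-1})$ and the image of $X$ in layer $l$. The set $\Gamma_{l-1}$ depends only on the earlier layers. By Lemma~\ref{lem:layer}, for almost every successive choice of layers, $\gamma_k(\Gamma_L)$ obeys the bound in the theorem. It remains to show that $B_k(\Phi(X))\subset B_k(\Gamma_L)$.

Split each maximal simplex of $X$, of dimension $c$ say, into closed convex $c$-dimensional pieces on whose interiors the sets $S_1,\dots,S_L$ of active neurons are constant. On a piece, the linear part of $\Phi$ is a product of submatrices of the weight matrices. For almost all weights, its rank on the piece is $\min(c,|S_1|,\dots,|S_L|)$.

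Triangulate $\Phi(X)$ so that the images of the pieces are subcomplexes. These images are convex, so each maximal $k$-simplex lies in the image of a piece of rank $k$. For that piece, either $c=k$ and it lies in $\Gamma_0$, or $|S_l|=k$ for some $l$ and its image in layer $l$ lies in $O^k$. In both cases its final image lies in $\Gamma_L$. Thus $\Gamma_L$ contains every maximal $k$-simplex of $\Phi(X)$, which gives the inclusion of bindings.
\end{proof}

\subsection{Approximation and training}\label{app:approx}

In this subsection the input dimension is $n_0$. Let $\mu$ be the uniform distribution on $[-1,1]^{n_0+1}$, and put $\varphi_\omega(x)=\sigma(\omega\cdot(x,1))$. On a cube $Q$, every smooth $g$ can be written as
\begin{equation}\label{eq:rep}
g(x)=\int c(\omega)\varphi_\omega(x)\,d\mu(\omega)\qquad\text{with }c\text{ bounded.}
\end{equation}
To see this, modify $g$ outside $Q$ to have compact support. Fourier inversion in polar coordinates gives $g(x)=\int_{S^{n_0-1}}g_\xi(\xi\cdot x)\,d\xi$, where the $g_\xi$ are smooth with bounds uniform in $\xi$. Multiply them by a common cutoff that equals one on the range of $\xi\cdot x$ over $Q$. Then $g_\xi(s)=\int g_\xi''(b)\sigma(s-b)\,db$. Finally substitute $\omega=r(\xi,-b)$ and average over $r\in[r_0,2r_0]$ for a small $r_0>0$, using the homogeneity of $\sigma$.

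\begin{proof}[Proof of Lemma~\ref{lem:approx}]
(a) Sample $\omega_1,\dots,\omega_N$ from $\mu$ and put $g^N=\frac1N\sum_i c(\omega_i)\varphi_{\omega_i}$. Its derivative at $x$ is the average of a fixed bounded function of $\omega_i$ times the indicator of a half-space determined by $x$. By the uniform law of large numbers for half-spaces \cite{vc}, $\|g^N-g\|\to0$ almost surely.

Almost surely no point lies on more than $n_0$ of the $N$ hyperplanes. So a sufficiently small change of the weights switches at most $n_0$ neurons at each point of $Q$. Each of these changes the derivative by $O(1/N)$, and the remaining changes are as small as we like. Taking $N$ large gives the open set.

(b) Use (a) to approximate $g-(\delta,\dots,\delta)$ within $\delta/2$, and apply $\sigma$. Zeros of $g_i$ are kept, and the uniform error is $O(\delta)$. Where output $i$ is active, its gradient is within $\delta$ of $\nabla g_i$. Where it is inactive, we have $g_i\le2\delta$. A nonnegative smooth function has zero gradient at its zeros. By compactness, $|\nabla g_i|$ therefore tends to zero uniformly on $Q\cap\{g_i\le2\delta\}$ as $\delta\to0$.
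\end{proof}

The next lemma is the usual analysis of kernel gradient descent \cite{yao}, carried out in the norm $\|\cdot\|$.

\begin{lemma}[Training lemma]\label{lem:train}
Let $g$ be smooth and $\varepsilon>0$. Let $g^n_T=Wf_1$ be the function obtained after $T$ steps of the training procedure at width $n$. For every sufficiently large $T$, the probability that $\|g^n_T-g\|<\varepsilon$ tends to one as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $\kappa_n(x,x')=\frac1n\sum_i\varphi_{\omega_i}(x)\varphi_{\omega_i}(x')$. Then $g^n_0=0$ and
\[
g^n_{T+1}=g^n_T+\eta\int_X\kappa_n(\cdot,x')\,(g-g^n_T)(x')\,dx'.
\]
Let $g_T$ satisfy the same recursion with $\kappa=\mathbb E\kappa_n$. The uniform law of large numbers, together with equicontinuity in $x'$, gives $\sup_{x'}\|\kappa_n(\cdot,x')-\kappa(\cdot,x')\|\to0$ almost surely. By induction, $\|g^n_T-g_T\|\to0$ for each fixed $T$.

Let $A:L^2(\mu)\to L^2(X)$ be the integral operator in \eqref{eq:rep}, so that $g=Ac$ and $\kappa$ is the kernel of $AA^*$. Then
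\[
g-g_T=A(I-\eta A^*A)^Tc.
\]
For small $\eta$, the spectral theorem shows that $(I-\eta A^*A)^Tc$ converges in $L^2(\mu)$ to an element of $\ker A$. The $\varphi_\omega$ are uniformly bounded in $\|\cdot\|$, so $A$ is also bounded into this norm. Hence $\|g-g_T\|\to0$.
\end{proof}

\subsection{Graphs}\label{app:graphs}

Let $H\subset\R^n$ be a polygonal graph. A \emph{patch} is a closed subgraph $P$ without isolated points whose frontier points $y_1,\dots,y_q$ lie in the interiors of straight edges. It is a \emph{cut} if the $y_j$ are affinely independent and $P=H\cap\{h\le0\}$ for an affine $h$ that vanishes on $H$ only at the $y_j$.

We use two operations on a patch. \emph{Collapsing} identifies $P$ to a point. \emph{Flattening} along a function $t:H\to\R$ identifies points of $P$ with the same value of $t$. We always require the following of $t$.
\begin{enumerate}
\item It has nonzero slope at the $y_j$, and the values $t(y_j)$ are distinct.
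\item The images of two components of $P$ are disjoint or have overlapping interiors.
\item If $t(y_j)$ is an endpoint of a component of $t(P)$, then this value is attained only once on $P$.
\end{enumerate}
The flattened graph consists of the intervals $t(P)$, with the rest of $H$ attached at the points $t(y_j)$. The three conditions fix the number of intervals, the order of the attaching points, and which of them are endpoints. So its homeomorphism type is unchanged if the $y_j$ move slightly and $t$ changes slightly in $\|\cdot\|$. The next two lemmas allow such arbitrarily small changes.

\begin{lemma}[Preparation lemma]\label{lem:prep}
Given disjoint patches of $H$ and a smooth function $t$, there is a nonempty open set of layers that embed $H$, turn every patch into a cut, and make $t$ an affine function of the output.
\end{lemma}

\begin{proof}
For each patch, choose a smooth function on $\R^n$ that is negative inside the patch, positive on the rest of $H$, and has nonzero slope along $H$ at the frontier. Choose also a bump function at each frontier point. Apply Lemma~\ref{lem:approx}(a) to the list consisting of these functions, $t$, and the identity of $\R^n$, and keep the hidden layer.

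The layer is injective because an affine function of it is close to the identity in $\|\cdot\|$. The approximation of each defining function has exactly one zero on $H$ near each frontier point of its patch, and no others. After adding a small constant, these zeros avoid the breakpoints of the layer. The approximations of the bump functions show that their images are affinely independent.
\end{proof}

\begin{lemma}[Gluing lemma]\label{lem:glue}
Let $P$ be a cut of $H$. There is a nonempty open set of layers that collapse $P$ and make no other identifications. The same holds for flattening $P$ along an affine $t$. Finitely many other cuts, disjoint from $P$ and from each other, can be kept as cuts, with affine functions near them remaining affine.
\end{lemma}

\begin{proof}
Choose affine functions $\ell_1,\dots,\ell_q$ with $\ell_j(y_j)=1$ and $\ell_i(y_j)=0$ for $i\ne j$. Extend this list by the zero function and by nonzero multiples of the coordinates that stay below $1/2$ on $H$. Use the preactivations $a_i=h+\delta\ell_i$. The map $a$ is injective.

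Take short segments $I_j\subset H$ around the $y_j$, and then take $\delta>0$ small. On $I_j$, every $a_i$ is strictly monotone in the same direction as $h$, and $a_j$ is strictly the largest. Off these segments, every $a_i$ has the sign of $h$. All of this persists under small changes of the weights.

The set $P'\subset H$ on which $\sigma\circ a$ vanishes is $P$ with its frontier slightly moved. Every other point of $H$ is determined by its output. Indeed, if all output coordinates are positive, we use the injectivity of $a$. Otherwise the point lies in some $I_j$. The index of the largest coordinate gives $j$, and its value gives the point. So the layer collapses $P'$. To flatten instead, add one neuron that computes $t$ plus a large constant.

Let $P_2=H\cap\{h_2\le0\}$ be another cut. Choose $c>0$ so small that $H\cap\{h_2\le2c\}$ misses $P$, the segments $I_j$, and the corresponding sets of the other cuts. Add the neuron $z=\sigma(c-h_2)$. It vanishes on $P'$, so the identifications are unchanged. Near $P_2$ the layer is an injective affine map. Moreover $c-z=\min(c,h_2)$ is an affine function of the output. Hence the image of $P_2$ is again a cut. This also persists under small changes of the weights.
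\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
The lower bounds follow from Corollary~\ref{cor:never}. A point and an arc are robust with one layer, and a circle is covered by Theorem~\ref{thm:manifolds}. For any other $G$, suppress the vertices of degree two. Let $G'$ be obtained by replacing each vertex of degree $q\ge3$ with a cycle of length $q$, attaching one of the original half-edges at each vertex of the cycle.

\textbf{Step 1: two layers produce $G'$ from an interval.} For each original edge $e$, let $A_e\subset G'$ be the arc obtained by extending $e$, at each end that is not a leaf, a short way along one adjacent cycle edge. These arcs are disjoint. Their complement consists of open arcs, which we call free. Each $A_e$ receives two or four ends of free arcs. Contracting every $A_e$ therefore gives a connected graph with even degrees, which has an Euler circuit.

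Place the free arcs in the interior of $[0,1]$ in the order of this circuit, with gaps between them. Let $P$ be the union of the gaps and the two end intervals. Each component of $P$ corresponds to a visit of the circuit to some $A_e$. Identify the $A_e$ with disjoint intervals of $\R$.

On each component of $P$, let $t$ be a smooth path in $A_e$ that matches the attaching points of the adjacent free arcs, with nonzero slope there. Let the path cover the middle third of $e$, and reach the leaf of $e$ if there is one. Let it avoid the other ends of $A_e$, except when it must start or finish there. Extend $t$ smoothly to $[0,1]$.

The three conditions on $t$ hold, and flattening $P$ gives $G'$. By Lemmas~\ref{lem:prep} and~\ref{lem:glue}, this takes two layers.

\textbf{Step 2: $r_4(G)+2$ more layers produce $G$.} For each inserted cycle of length at least four, take the patch consisting of the cycle and short pieces of the edges leaving it. Take one further patch consisting of all the inserted triangles with their short legs.

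On this last patch, choose a smooth $t$ with disjoint ranges on different components and nonzero slope at the frontier. On each component, let its unique minimum and unique maximum be at the tips of two legs. Flattening turns each such component into an interval with one edge attached at each end and one in the interior. This is a vertex of degree three.

One layer turns all the patches into cuts. The next $r_4(G)$ layers collapse the longer cycles one at a time, keeping the remaining cuts. A last layer flattens the triangles. The result is homeomorphic to $G$, and the total depth is $r_4(G)+4$. Every layer was chosen from a nonempty open set, so $G$ is robust.

\textbf{Step 3: the graph $G_r$.} Take an input cube with at least $5(r-1)$ corners, and let $5(r-1)$ neurons cut off disjoint neighborhoods of distinct corners. On an open set of weights, the image of this layer is a star whose arms lie on the coordinate axes. Divide the arms into $r-1$ groups $J$ of five. For small $c>0$, the functions $c-\sum_{j\in J}y_j$ define disjoint cuts. Collapsing them takes $r-1$ further layers and gives $G_r$. Hence $D(G_r)\le r=r_5(G_r)$.
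\end{proof}

\end{document}
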